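\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
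\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{\bf Symmetries of tensor kernels:\\ exact sampling and locally compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which symmetries a tensor kernel of even order $m\geq 4$ can have. Every such kernel splits into indecomposable ones, and we prove that the symmetry groups of indecomposable real kernels are exactly the second countable locally compact groups with a central element of order two. In the complex case that element is replaced by a central circle. This yields the complete list of the linear isometry groups of closed subspaces of $\ell^m$. The construction rests on an exact sampling identity, valid on every second countable locally compact group, which produces invariant norms from countable dictionaries. As an application we obtain tensor kernels of Szeg\H{o}, Bergman and exponential type that keep the M\"obius or Euclidean covariance of the classical kernels. The corresponding Bergman and Fock spaces do not embed isometrically in $\ell^m$, but they do after an arbitrarily small invariant change of norm.
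\end{abstract}

\section{Introduction}

A kernel is often chosen for its symmetries. The Gaussian kernel is unchanged by rigid motions, the Szeg\H{o} and Bergman kernels are covariant under M\"obius maps, and there is a developed theory of invariant kernels on Lie groups and their homogeneous spaces \cite{Aza}. A symmetry of the kernel preserves the regularizer, so that transforming the data transforms the estimator in the same way. In Hilbert spaces this does not conflict with having countably many features, because the choice of an orthonormal basis is immaterial.

Tensor kernels were introduced by Salzo and Suykens \cite{SS} to kernelize $\ell^r$ regularization over a countable dictionary, where $r=m/(m-1)$ and $m$ is even; see also \cite{SSR}. For $m\geq4$ the choice of the dictionary matters, and a connected group cannot permute a countable set continuously in a nontrivial way. In fact, the tensor versions of the Szeg\H{o}, Bergman and exponential kernels of one variable given in \cite{SS} keep only the rotations about the origin (Remark~\ref{rmk:power}). It is thus natural to ask whether this loss can be avoided and, more generally, which groups are symmetry groups of tensor kernels.

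The question concerns isometries of subspaces of $\ell^m$. For exponents that are not even integers, such isometries are governed by the extension theorems of Plotkin, Rudin and Hardin \cite{Har,Plo,Rud}. These fail precisely for the exponents used by tensor kernels. For even $m$, two sources of continuous symmetry are classical. Finite dimensional subspaces of $L^m$ embed isometrically in $\ell^m$ \cite{Bar,DJP}, which gives actions of compact groups, and band-limited functions can be sampled exactly, which gives actions of Euclidean groups. The general discretization results that we know are not exact. Coorbit theory \cite{FG} gives equivalent discrete norms. Kalton and Werner \cite{KW} embed every subspace of $L^m$ without copies of $\ell^2$ almost isometrically in $\ell^m$. In both cases the new norm need not be invariant. On the side of prescribing the isometry group, Ferenczi and Rosendal \cite{FR} realize every closed subgroup of the infinite symmetric group having a central involution by a renorming of $\ell^p$. They also realize $\{\pm1\}\times G$, for every Polish group $G$, on a space built from $G$. Their norms are not required to come from a subspace of $\ell^m$.

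In this work we answer the question for every even $m\geq4$. We first prove an exact sampling identity on an arbitrary second countable locally compact group: the $m$-th power of the $L^m$ norm of a smoothed function, plus an arbitrarily small invariant correction, is a countable sum of $m$-th powers of linear functionals. The idea is to absorb the sampling error into a small invariant term, to sample that term in turn, and to iterate.

Next, we show that the symmetry group of an indecomposable tensor kernel is locally compact. Using the sampling identity, we prove that there is no further restriction, apart from second countability and the presence of the unimodular scalars. Arbitrary kernels give products of wreath products of these groups. Two consequences show where the boundary lies. There is a subspace of $\ell^4$ whose isometry group is exactly $\mathrm{SL}_2(\R)$. On an infinite dimensional Hilbert space, however, a continuous rotation invariant tensor kernel depends only on the norms of its arguments. Finally, we construct covariant tensor kernels on the disk and on the plane.

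Section~\ref{sec:basic} fixes the notation and states the classical results that we use. The sampling identity is the subject of Section~\ref{sec:sampling}, whose proofs are in the appendix. Section~\ref{sec:groups} classifies the symmetry groups, Section~\ref{sec:holo} deals with spaces of analytic functions, and Section~\ref{sec:con} concludes.

\section{Basic definitions and facts}
\label{sec:basic}

Throughout, $m\geq4$ is an even integer, $q=m/2$, and $r=m/(m-1)$. Scalars are real unless otherwise stated, and countable sets may be finite. We will use the identities
\begin{equation}
\label{eq:polar}
t_1\cdots t_m=\frac{1}{2^m m!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m(\sigma_1t_1+\dots+\sigma_mt_m)^m
\end{equation}
and, with $\omega=e^{2\pi i/(m+1)}$ and a constant $C_m>0$,
\begin{equation}
\label{eq:complex}
(\forall\,w\in\C)\qquad \abs{w}^m=C_m\sum_{j=0}^m\big(\operatorname{Re}(\omega^jw)\big)^m.
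\end{equation}
The latter follows by expanding $(\omega^jw+\omega^{-j}\overline w)^m$ and summing over $j$.

As in \cite{SS}, a \emph{tensor kernel} on a set $\XC$ is a function of the form
\begin{equation*}
K(x_1,\dots,x_m)=\sum_{k\in\KK}\phi_k(x_1)\cdots\phi_k(x_m),
\end{equation*}
where $\KK$ is countable and $\Phi(x)=(\phi_k(x))_{k\in\KK}\in\ell^m(\KK)$ for every $x$. We exclude $K=0$. Let $E_K$ be the closed span of $\Phi(\XC)$. Since
\begin{equation}
\label{eq:norm}
\Big\lVert\sum_{i=1}^nu_i\Phi(x_i)\Big\rVert_m^m=\sum_{i_1,\dots,i_m=1}^nK(x_{i_1},\dots,x_{i_m})u_{i_1}\cdots u_{i_m},
\end{equation}
this space does not depend on the dictionary $(\phi_k)$, up to a canonical isometry. Its dual is the reproducing kernel Banach space $\bb_K$ of the functions $\sum_kw_k\phi_k$, normed by the infimum of $\norm{w}_r$. Every nonzero closed subspace $E$ of $\ell^m$ is of the form $E_K$: take $\XC=E$ and $\Phi=\Id$.

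We write $\Iso(E)$ for the group of surjective linear isometries of a Banach space $E$, with the strong operator topology. For $E\subset\ell^m$ this is also the weak operator topology on $\Iso(E)$, by uniform convexity. The \emph{symmetry group} of $K$ is
\begin{equation*}
\Aut(K)=\Iso(E_K).
\end{equation*}
By duality, its elements correspond to the linear bijections of $\bb_K$ that preserve the regularizer. In particular, suppose that a bijection $g$ of $\XC$ and a zero-free function $\beta$ satisfy
\begin{equation*}
K(x_1,\dots,x_m)=\beta(x_1)\cdots\beta(x_m)K(gx_1,\dots,gx_m).
\end{equation*}
Then $\Phi(x)\mapsto\beta(x)\Phi(gx)$ extends to an element of $\Aut(K)$, by \eqref{eq:norm}. If $\beta=1$ we say that $K$ is \emph{invariant} under $g$.

A \emph{discrete form} on a vector space is an everywhere finite function $Q(f)=\sum_k\ell_k(f)^m$, where $(\ell_k)$ is a countable family of linear functionals. Its polar form
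\begin{equation*}
Q[f_1,\dots,f_m]=\sum_k\ell_k(f_1)\cdots\ell_k(f_m)
\end{equation*}
depends only on $Q$, by \eqref{eq:polar}. Two vectors $f,h$ are \emph{disjoint} if $\ell_k(f)\ell_k(h)=0$ for every $k$ or, equivalently, if $Q[f,f,h,\dots,h]=0$. We call $Q$ \emph{overlapping} if no two nonzero vectors, distinct or not, are disjoint. This property persists when another discrete form is added to $Q$.

On a closed subspace $E$ of $\ell^m$ we use the form $Q=\norm{\cdot}_m^m$, so isometries preserve disjointness. A subspace $U$ is a \emph{summand} if $E=U+V$ for some subspace $V$ whose elements are disjoint from those of $U$. We call $E\neq\{0\}$ \emph{indecomposable} if its only summands are $\{0\}$ and $E$, and we call $K$ indecomposable if $E_K$ is.

\begin{fact}[Gleason--Yamabe \cite{MZ}]
\label{f:GY}
Every locally compact Hausdorff group has an open subgroup $H$ with the following property: each neighborhood of the identity contains a compact normal subgroup $N$ of $H$ such that $H/N$ is a Lie group.
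\end{fact}

\begin{fact}[Banach--Lamperti \cite{Lam}, {\cite[Chapter~15]{Roy}}]
\label{f:BL}
Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\Omega$ and let $S$ be a surjective linear isometry of the real or complex space $L^m(\mu)$. There are a Borel function $w$ and a Borel map $\tau\colon\Omega\to\Omega$ such that $Sf=w\cdot(f\circ\tau)$ a.e., for every Borel $f\in L^m(\mu)$.
\end{fact}

\begin{fact}[{\cite[Theorem~5.29]{HR}}]
\label{f:open}
A continuous bijective homomorphism between second countable locally compact Hausdorff groups is a homeomorphism.
\end{fact}

\section{Exact sampling on locally compact groups}
\label{sec:sampling}

For functions $f\in L^m(\R)$ with spectrum in a fixed bounded interval, Poisson summation gives $\int f^m=h\sum_{k\in\Z}f(kh)^m$ when $h>0$ is small enough. The left hand side is translation invariant and the right hand side is a discrete form. We seek a substitute for this formula under the following assumption alone.
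\begin{description}
\item[A] $G$ is a second countable locally compact Hausdorff group, with identity $e$ and a left Haar measure.
\end{description}
We put $L_gf(x)=f(g^{-1}x)$, $R_uf(x)=f(xu)$ and $\pair{f}{\theta}=\int_Gf\theta$. For real $\theta\in C_c(G)$ and $f\in L^m(G)$ we define
\begin{equation*}
A_\theta f(g)=\pair{f}{L_g\theta}=\int_Gf(gu)\theta(u)\ud u,\qquad
\norm{\theta}_\star=\int_G\abs{\theta(u)}\,\norm{R_u}\ud u,
\end{equation*}
where the norm of $R_u$ on $L^m(G)$ is a power of the modular function. The function $A_\theta f$ is continuous, $A_\theta$ commutes with left translations, and $\norm{A_\theta f}_m\leq\norm{\theta}_\star\norm{f}_m$.

We use test functions in the manner of Bruhat \cite{Bru}. Fix $H$ as in Fact~\ref{f:GY}. Let $N$ be a compact normal subgroup of $H$ with Lie quotient. Then $N\backslash G$ is a manifold, consisting of one copy of $H/N$ for each coset $Hx$, and $H/N$ acts smoothly on it from the left. Let $\DD\subset C_c(G)$ be the union of the spaces $C_c^\infty(N\backslash G)$ over all such $N$. The intersection of two such subgroups again has Lie quotient, since that quotient is a closed subgroup of the product of the two. Hence $\DD$ is a vector space. It has the following properties.
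\begin{enumerate}[(a)]
\item For $\theta\in\DD$ and $u\in G$ we have $A_\theta R_u=A_{\theta^u}$, where $\theta^u\in\DD$ is a multiple of a right translate of $\theta$.
\item It contains an \emph{approximate identity}, that is, functions $\theta_n\geq0$ of integral one with supports shrinking to $e$. Then $A_{\theta_n}f\to f$ for every $f\in L^m(G)$.
\item It is dense in $L^r(G)$. Indeed, if $f\in L^m(G)$ annihilates $\DD$, then the functions $u\mapsto\pair{f}{\theta_n^u}=\int\theta_n(x)f(xu)\ud x$ vanish, and they converge to $f$.
\end{enumerate}

\begin{theorem}
\label{thm:sampling}
Let assumption {\bf A} hold, let $\theta\in\DD$, and let $\eps>0$. There are countable families $(\psi_j)$ in $\DD$ and $(\xi_k)$ in $C_c(G)$ such that $\sum_j\norm{\psi_j}_\star^m\leq\eps$ and, for every real or complex $f\in L^m(G)$,
\begin{equation}
\label{eq:sampling}
\int_G\abs{A_\theta f}^m+\sum_j\int_G\abs{A_{\psi_j}f}^m=\sum_k\abs{\pair{f}{\xi_k}}^m.
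\end{equation}
\end{theorem}

For each $\theta$ and $\eps$ we fix such families and denote the common value in \eqref{eq:sampling} by $D_{\theta,\eps}(f)$. Thus $D_{\theta,\eps}$ is a discrete form, it is invariant under all left translations, and
\begin{equation}
\label{eq:bounds}
\norm{A_\theta f}_m^m\leq D_{\theta,\eps}(f)\leq\norm{A_\theta f}_m^m+\eps\norm{f}_m^m.
\end{equation}

\begin{corollary}[Invariant renorming]
\label{cor:renorm}
Let assumption {\bf A} hold. Let $E$ be a closed left invariant subspace of the real or complex space $L^m(G)$ such that
\begin{equation}
\label{eq:right}
\lim_{u\to e}\ \sup_{f\in E,\ \norm{f}_m\leq1}\norm{R_uf-f}_m=0.
\end{equation}
For every $\eps>0$ there is a linear map $T$ from $E$ to $\ell^m$, over the same field, such that
\begin{equation*}
(\forall\,f\in E)(\forall\,g\in G)\qquad\norm{f}_m\leq\norm{TL_gf}_m=\norm{Tf}_m\leq(1+\eps)\norm{f}_m.
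\end{equation*}
\end{corollary}

\begin{corollary}[Invariant kernels]
\label{cor:dense}
Let assumption {\bf A} hold and let $G$ act on a set $\XC$. Let $\phi\colon\XC\to\R$ be such that the functions $f_x\colon g\mapsto\phi(g^{-1}x)$ belong to $L^m(G)$ and are not all zero. Then
\begin{equation*}
K_0(x_1,\dots,x_m)=\int_G\phi(g^{-1}x_1)\cdots\phi(g^{-1}x_m)\ud g
\end{equation*}
is the pointwise limit of a sequence of $G$-invariant tensor kernels. If the action is transitive, the convergence is uniform on $\XC^m$.
\end{corollary}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item The group need not be amenable or unimodular, nor have a lattice. For instance, Corollary~\ref{cor:dense} applies to every nonzero $\phi\in C_c(\XC)$ when $\XC$ is a hyperbolic space or the cone of positive definite matrices, with its group of Riemannian isometries.
\item Condition \eqref{eq:right} is of the kind used in coorbit theory \cite{FG}. What is new is that the discrete norm is exactly invariant. Theorem~\ref{thm:holo} shows that one cannot take $\eps=0$ in Corollary~\ref{cor:renorm}.
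\end{enumerate}
\end{remark}

\section{The symmetry group of a tensor kernel}
\label{sec:groups}

We now classify the groups $\Aut(K)$. We treat real kernels first, and then give the changes needed for complex ones.

\subsection{The real case}

For a nonempty countable set $I$, let $\mathfrak S(I)$ be its group of permutations, with the topology of pointwise convergence. For a topological group $G$, the wreath product $G\wr\mathfrak S(I)=G^I\rtimes\mathfrak S(I)$ carries the product topology. The first proposition is an elementary case of $L^p$-structure theory \cite{Beh}.

\begin{proposition}
\label{p:components}
A nonzero closed subspace $E$ of $\ell^m(\KK)$ is, in a unique way, the $\ell^m$-sum of countably many indecomposable summands, which we call its components. Let $(F_\nu)$ represent their isometry classes, and let $I_\nu$ be the set of components isometric to $F_\nu$. Then, as topological groups,
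\begin{equation*}
\Iso(E)\cong\prod_\nu\Iso(F_\nu)\wr\mathfrak S(I_\nu).
\end{equation*}
\end{proposition}
\begin{proof}
The sets $B\subset\KK$ with $1_BE\subset E$ form a $\sigma$-algebra, because $E$ is closed. The summands are exactly the corresponding spaces $1_BE$: given a summand, take for $B$ the union of the supports of its elements. As $\KK$ is countable, the atoms of this $\sigma$-algebra partition it. Hence $E$ is the $\ell^m$-sum of its minimal nonzero summands, and these are its indecomposable summands.

An isometry preserves disjointness, so it permutes the components. Conversely, isometries between components that induce a permutation combine into an isometry of $E$. Unit vectors in different components are at distance $2^{1/m}$. Therefore a sequence of isometries converges strongly if and only if the permutations converge pointwise and the restrictions to each component converge strongly.
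\end{proof}

\begin{proposition}
\label{p:lc}
Let $E\subset\ell^m$ be indecomposable. Then $\Iso(E)\cup\{0\}$ is compact and metrizable in the weak operator topology. In particular, $\Iso(E)$ is second countable and locally compact.
\end{proposition}
\begin{proof}
The contractions of the separable reflexive space $E$ form a compact metrizable space in the weak operator topology. Let $T_n\in\Iso(E)$ converge there to $T\neq0$. We must show that $T\in\Iso(E)$, and we may assume that $T_n^{-1}$ converges to a contraction $S$.

The coordinatewise product of $m-1$ weakly convergent sequences in $\ell^m$ is bounded in $\ell^r$ and converges coordinatewise, hence weakly. So we can pass to weak limits in the polar form of $Q=\norm{\cdot}_m^m$, provided that one argument stays fixed. Since $T_n$ preserves the polar form, we get, for $a\in\{1,2\}$ and all $f_i,h_i\in E$,
\begin{equation*}
Q[Tf_1,\dots,Tf_a,h_{a+1},\dots,h_m]=Q[f_1,\dots,f_a,Sh_{a+1},\dots,Sh_m].
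\end{equation*}
Using first $a=2$ and then $a=1$,
\begin{equation*}
Q[f_1,f_2,Sh,\dots,Sh]=Q[Tf_1,Tf_2,h,\dots,h]=Q[f_1,STf_2,Sh,\dots,Sh].
\end{equation*}
The choice $f_1=(\Id-ST)f_2$ shows that $(\Id-ST)f_2$ and $Sh$ are disjoint, for all $f_2$ and $h$. The ranges of $\Id-ST$ and of $S$ add up to $E$, so either $S=0$ or $ST=\Id$. Symmetrically, either $T=0$ or $TS=\Id$. Since $T\neq0$, we obtain $TS=\Id$, hence $S\neq0$ and $ST=\Id$. Thus $T$ is a contraction with contractive inverse.
\end{proof}

For the converse we need two rigidity results. The first one encodes countably many forms in a single norm, by placing them on the edges of a path. Graphs are also used to control isometries in \cite{FR}, for norms of a different kind.

\begin{proposition}
\label{p:chain}
Let $E\neq\{0\}$ be a Banach space such that $Q=\norm{\cdot}^m$ is an overlapping discrete form. Let $(P_n)_{n\in\Z}$ be overlapping discrete forms on $E$ such that the numbers $c_n=\sup_{Q(f)\leq1}P_n(f)$ are distinct and at most $1$. Let $\widetilde E$ be the space $\ell^m(\Z;E)$ with the norm whose $m$-th power is
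\begin{equation*}
\widetilde Q(f)=\sum_{n\in\Z}Q(f_n)+\sum_{n\in\Z}P_n(f_n+f_{n+1}).
\end{equation*}
Then the following hold.
\begin{enumerate}[$(i)$]
\item $\widetilde E$ is isometric to an indecomposable closed subspace of $\ell^m$.
\item $\Iso(\widetilde E)$ consists of the maps $(f_n)\mapsto(Sf_n)$, where $S\in\Iso(E)$ and $P_n\circ S=P_n$ for every $n$.
\item Two families $(P_n)$ with different sets $\{c_n\}$ give nonisometric spaces.
\end{enumerate}
\end{proposition}
\begin{proof}
The form $\widetilde Q$ is discrete and lies between $\sum Q(f_n)$ and $(1+2^m)\sum Q(f_n)$, so $\widetilde E$ is complete. Put $s(f)=\{n\mid f_n\neq0\}$. As $Q$ and the $P_n$ are overlapping, $f$ and $h$ are disjoint exactly when $s(h)$ misses $s(f)+\{-1,0,1\}$. Two nonempty sets at distance at least $2$ cannot cover $\Z$, and $(i)$ follows.

Let $\iota_n\colon E\to\widetilde E$ be the $n$-th inclusion. Among nonzero $f$, the set of vectors disjoint from $f$ is maximal for inclusion exactly when $s(f)$ is a singleton. Let $\widetilde E'$ come from a second family $(P_n')$, and let $T\colon\widetilde E\to\widetilde E'$ be a surjective linear isometry. Then $T$ and $T^{-1}$ preserve $\bigcup_n\iota_nE$. A linear subspace of this union lies in a single $\iota_nE$. Hence $T\iota_n=\iota_{\sigma(n)}T_n$, for a permutation $\sigma$ of $\Z$ and linear bijections $T_n$ of $E$. Disjointness shows that $\sigma$ and $\sigma^{-1}$ preserve adjacency. Thus $\{\sigma(n),\sigma(n+1)\}=\{\pi(n),\pi(n)+1\}$ for a permutation $\pi$ of $\Z$.

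For $v_1,\dots,v_m\in E$ and $a\in\{1,2\}$ we have
\begin{equation*}
\widetilde Q[\iota_nv_1,\dots,\iota_nv_a,\iota_{n+1}v_{a+1},\dots,\iota_{n+1}v_m]=P_n[v_1,\dots,v_m],
\end{equation*}
and similarly in $\widetilde E'$. Consequently
\begin{equation}
\label{eq:edge}
P'_{\pi(n)}[T_nv_1,\dots,T_nv_a,T_{n+1}v_{a+1},\dots,T_{n+1}v_m]=P_n[v_1,\dots,v_m].
\end{equation}
Fix $v_2$ and put $v=(T_n-T_{n+1})v_2$. Take $v_1=T_n^{-1}v$ and $v_i=T_{n+1}^{-1}v$ for $i\geq3$, and subtract the case $a=1$ from the case $a=2$. This gives $P'_{\pi(n)}(v)=0$, so $v=0$.

Thus all the $T_n$ equal one map $S$, and $P'_{\pi(n)}\circ S=P_n$ by \eqref{eq:edge}. From $\widetilde Q\circ\iota_n=Q+P_{n-1}+P_n$ we now get $Q\circ S=Q$. Hence $c'_{\pi(n)}=c_n$, which proves $(iii)$. If the two families coincide, then $\pi$ is the identity, and so is $\sigma$. Thus $T$ has the form stated in $(ii)$, and every map of that form is an isometry.
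\end{proof}

Let $G$ satisfy {\bf A} and have a central subgroup $Z$ of order two. Let $\chi\colon Z\to\{\pm1\}$ be the isomorphism and put
\begin{equation}
\label{eq:Y}
Y=\{f\in L^m(G)\mid(\forall\,z\in Z)\ L_zf=\chi(z)f\}.
\end{equation}
This space is invariant under left and right translations. Averaging over $Z$ shows that $Y\cap C_c(G)$ is dense in $Y$. It also shows that, for $g\notin Z$, there is a continuous $f\in Y$ with $f(e)\neq0=f(g^{-1})$. Hence $G$ acts faithfully on $Y$ by left translations. The second half of the next proof is a version of the description of isometric multipliers in \cite{Par,Str}.

\begin{proposition}
\label{p:rigid}
Let $S\in\Iso(Y)$ and suppose that
\begin{equation}
\label{eq:rigid}
(\forall\,f\in Y)(\forall\,u\in G)(\forall\,t\in\R)\qquad\norm{Sf+tR_uSf}_m=\norm{f+tR_uf}_m.
\end{equation}
Then $S=L_g$ for some $g\in G$.
\end{proposition}
\begin{proof}
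A Borel section of $G\to G/Z$ provides a unimodular Borel function $b$ with $L_zb=\chi(z)b$ for $z\in Z$. Multiplication by $b$ identifies $L^m(G/Z)$ with $Y$.

Put $J(f)=f^{m-1}$. Differentiating the $m$-th power of \eqref{eq:rigid} at $t=0$ gives $\int J(Sf)R_uSf=\int J(f)R_uf$. Since $S$ is an isometry, we also have $\int J(Sf)Sh=\int J(f)h$. Hence $M=S^{-1}R_uS-R_u$, regarded as an operator on $L^m(G/Z)$, satisfies
\begin{equation}
\label{eq:skew}
(\forall\,f)\qquad\int J(f)\,Mf=0.
\end{equation}
If $f$ and $h$ have disjoint supports, then $J(f+th)=J(f)+t^{m-1}J(h)$. The coefficient of $t$ in \eqref{eq:skew} then gives $\int J(f)Mh=0$. So $Mh$ vanishes a.e.\ where $h$ does, and therefore $M$ commutes with multiplication by indicator functions. Applying \eqref{eq:skew} to $1_Bh$ gives $\int_BJ(h)Mh=0$ for every Borel set $B$. Thus $Mh$ vanishes a.e.\ where $h\neq0$ as well. We conclude that $M=0$, that is, $SR_u=R_uS$.

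By Fact~\ref{f:BL} and the identification above, there are a Borel function $w$ and a Borel map $\tau\colon G\to G$ such that $Sf=w\cdot(f\circ\tau)$ a.e., for every continuous $f\in Y$. Let $f$ range over a countable subset of $Y\cap C_c(G)$ that is dense in $Y$. For every $u$,
\begin{equation*}
w(xu)f(\tau(xu))=w(x)f(\tau(x)u)\quad\text{for a.e. }x.
\end{equation*}
By Fubini's theorem, there is a point $x_0$ at which this holds for a.e.\ $u$ and all those $f$. Hence $S=w(x_0)L_g$, with $g=x_0\tau(x_0)^{-1}$. As $S$ is an isometry, $w(x_0)=\chi(z)$ for some $z\in Z$, and $S=L_{zg}$.
\end{proof}

We come to the classification.

\begin{theorem}
\label{thm:main}
Let $m\geq4$ be even and let $G$ be a Hausdorff topological group.
\begin{enumerate}[$(i)$]
\item $G$ is isomorphic to $\Aut(K)$ for an indecomposable tensor kernel $K$ of order $m$ if and only if $G$ is second countable, locally compact, and has a central element of order two.
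\item $G$ is isomorphic to $\Aut(K)$ for some tensor kernel $K$ of order $m$ if and only if it is isomorphic to a nonempty countable product
\begin{equation}
\label{eq:product}
\prod_\nu G_\nu\wr\mathfrak S(I_\nu),
\end{equation}
where the groups $G_\nu$ are as in $(i)$ and the sets $I_\nu$ are nonempty and countable.
\end{enumerate}
Equivalently, \eqref{eq:product} lists the isometry groups of the nonzero closed subspaces of $\ell^m$.
\end{theorem}
\begin{proof}
Necessity follows from Propositions~\ref{p:components} and~\ref{p:lc}, the central element being $-\Id$. Let $G$ be as in $(i)$ and let $Y$ be given by \eqref{eq:Y}.

\emph{Step 1: a dense invariant subspace of $Y$ with a discrete norm.} Let $(y_i)_{i\geq1}$ be dense in $Y$. Choose an approximate identity $(\theta_n)_{n\geq1}$ in $\DD$ with $\norm{A_{\theta_n}y_i-y_i}_m\leq4^{-n}$ for $i\leq n$. Put $\theta_0=0$ and $\rho_n=2^n(\theta_n-\theta_{n-1})$. Choose also $\eta_n\in\DD$, with $\norm{\eta_n}_\star\leq2^{-n}$, whose scalar multiples are dense in $L^r(G)$. Define
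\begin{equation*}
Q=\sum_{n\geq1}\big(D_{\rho_n,2^{-n}}+D_{\eta_n,2^{-n}}\big),\qquad E=\{f\in Y\mid Q(f)<+\infty\}.
\end{equation*}
By Theorem~\ref{thm:sampling}, $Q$ is a left invariant discrete form on $E$, and its functionals are continuous on $L^m(G)$. Since $f=\sum_n2^{-n}A_{\rho_n}f$, \eqref{eq:bounds} yields
\begin{equation}
\label{eq:dominates}
\norm{f}_m^m\leq Q(f).
\end{equation}
A Cauchy sequence for $Q^{1/m}$ therefore converges in $Y$, and its coordinate sequences converge in $\ell^m$ to that of the limit. So $E$ is a Banach space. It is dense in $Y$, because $\norm{A_{\rho_n}y_i}_m\leq5\cdot2^{-n}$ for $n>i$, which gives $y_i\in E$.

Let $f,h\in E$ be nonzero. For some $n$, both $\pair{f}{\eta_n}$ and $\pair{h}{\eta_n}$ are nonzero. These are the values at $e$ of the continuous functions $A_{\eta_n}f$ and $A_{\eta_n}h$. Polarizing \eqref{eq:sampling}, we get
\begin{equation}
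\label{eq:overlap}
Q[f,f,h,\dots,h]\geq\int_G(A_{\eta_n}f)^2(A_{\eta_n}h)^{m-2}>0.
\end{equation}
Thus $Q$ is overlapping.

\emph{Step 2: removing the other isometries.} Fix a countable dense subset $G_0$ of $G$, and consider the left invariant forms
\begin{equation}
\label{eq:family}
D_{\theta_k+t\theta_k^u,\,1/k}\qquad(k\geq1,\ t\in\mathbb Q,\ u\in G_0).
\end{equation}
Enumerate them as $(D_n)_{n\in\Z}$. By \eqref{eq:bounds} and \eqref{eq:dominates}, each is bounded on $E$ by a multiple of $Q$. Given distinct numbers $c_n\in\left]0,1\right]$, let $P_n$ be the multiple of $Q+D_n$ whose supremum on the unit ball of $E$ is $c_n$. Proposition~\ref{p:chain} gives an indecomposable space $\widetilde E$. Its isometries are the diagonal maps defined by those $S\in\Iso(E)$ that preserve all the forms \eqref{eq:family}.

Every $L_g$ is such a map. Conversely, let $S$ be one. As $k\to\infty$, the value of \eqref{eq:family} at $f$ tends to $\norm{f+tR_uf}_m^m$. So \eqref{eq:rigid} holds for $f\in E$, $t\in\mathbb Q$ and $u\in G_0$. The case $t=0$ shows that $S$ extends to an element of $\Iso(Y)$, and then \eqref{eq:rigid} holds in general by continuity. By Proposition~\ref{p:rigid}, $S$ is a left translation.

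We have obtained a bijective homomorphism $G\to\Iso(\widetilde E)$. It is continuous for the weak operator topology, since each coordinate of $(L_gf_n)_{n\in\Z}$ depends continuously on $g$. By Proposition~\ref{p:lc} and Fact~\ref{f:open}, it is a homeomorphism. This proves $(i)$.

\emph{Step 3: products.} By Proposition~\ref{p:chain}$(iii)$, each group in $(i)$ is realized by infinitely many mutually nonisometric spaces. We can thus choose inductively mutually nonisometric indecomposable spaces $F_\nu$ with $\Iso(F_\nu)\cong G_\nu$. By Proposition~\ref{p:components}, the $\ell^m$-sum of the spaces $\ell^m(I_\nu;F_\nu)$ has isometry group \eqref{eq:product}.
\end{proof}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item All the symmetries can be made to come from the input space. If $(v_n)$ is dense in $\widetilde E$, take $\XC=G\times\N$ and $\Phi(g,n)=gv_n$. The resulting kernel is continuous and $G$-invariant.
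\item The theorem is special to the exponents $4,6,8,\dots$ For $m=2$ only full orthogonal groups occur. If $p\geq1$ is not an even integer, the extension theorem \cite{Har} implies that the isometries of a real subspace of $\ell^p$ permute the lines spanned by the coordinate functionals. The isometry group is then totally disconnected.
\item Gardella and Thiel \cite{GT} ask whether the isometry group of a subspace of $L^m$ is isomorphic to a closed subgroup of the isometry group of an $L^m$ space. For subspaces of $\ell^m$ the answer is positive: let \eqref{eq:product} act on the $\ell^m$-sum of the spaces $\ell^m(I_\nu;L^m(G_\nu))$.
\item Products like \eqref{eq:product} also appear in the description by Gao and Kechris of the isometry groups of locally compact metric spaces \cite{GK}. Here the spaces are in general infinite dimensional.
\end{enumerate}
\end{remark}

The exponential and Gaussian matrix kernels are rotation invariant on any Hilbert space. By Corollary~\ref{cor:dense}, rotation invariant tensor kernels are plentiful in each finite dimension. In infinite dimension only trivial ones remain.

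\begin{corollary}
Let $K$ be a continuous tensor kernel on the real Hilbert space $\ell^2$ that is invariant under all orthogonal maps. Then $K(x_1,\dots,x_m)$ depends only on $\norm{x_1},\dots,\norm{x_m}$.
\end{corollary}
\begin{proof}
The orthogonal group $O$, with the strong operator topology, is the closure of $\bigcup_n\mathrm{SO}(n)$. Hence it is connected. Its continuous finite dimensional representations are trivial, because the Lie algebras $\mathfrak{so}(n)$, $n\geq5$, are simple and of unbounded dimension.

By \eqref{eq:norm}, $\Phi$ is continuous. So $O$ acts continuously on $E_K$ and preserves each component $F$. Let $v(x)$ be the projection of $\Phi(x)$ on $F$, and suppose that $v(x)\neq0$ for some $x\neq0$. The stabilizer $O_x\cong O$ is mapped into $\{T\in\Iso(F)\mid Tv(x)=v(x)\}$, which is compact by Proposition~\ref{p:lc}. By the Peter--Weyl theorem, $O_x$ acts trivially on $F$. Its conjugates contain all reflections in hyperplanes, and these generate a dense subgroup of $O$. So $O$ acts trivially on $F$. In every case, then, $v$ is constant on spheres centered at the origin, and the same follows for $\Phi$.
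\end{proof}

\subsection{The complex case}

Following \cite{SS}, a complex tensor kernel has the form
\begin{equation*}
K(x_1',\dots,x_q';x_1'',\dots,x_q'')=\sum_{k\in\KK}\prod_{i=1}^q\phi_k(x_i')\overline{\phi_k(x_i'')},
\end{equation*}
with $\Phi(x)=(\overline{\phi_k(x)})_k\in\ell^m(\KK;\C)$. Now $E_K$ is the closed complex span of $\Phi(\XC)$, and $\Aut(K)$ consists of its complex linear surjective isometries.

\begin{theorem}
Theorem~\ref{thm:main} holds for complex tensor kernels and complex subspaces of $\ell^m$, with ``a central element of order two'' replaced by ``a central subgroup topologically isomorphic to the circle''.
\end{theorem}
\begin{proof}
By \eqref{eq:complex}, the complex space $\ell^m$ embeds isometrically, as a real space, in the real space $\ell^m$. Since $m+1$ is odd, at most one of the numbers $\operatorname{Re}(\omega^jw)$ vanishes when $w\neq0$. So disjointness still means having disjoint supports, and Proposition~\ref{p:components} holds with the same proof. The complex isometries form a closed subgroup of the real ones, in which the unimodular scalars are central. Necessity thus follows from Proposition~\ref{p:lc}.

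For sufficiency, let $\chi$ be an isomorphism of a central subgroup $Z$ onto the unit circle, and define $Y$ by \eqref{eq:Y} with complex functions. In Proposition~\ref{p:rigid} take $J(f)=\abs{f}^{m-2}\overline f$. Differentiation now gives the real part of \eqref{eq:skew}. Replacing $u$ by $uz$ multiplies $M$ by $\overline{\chi(z)}$, so \eqref{eq:skew} holds in full. The rest of that proof is unchanged.

In Steps 1--3 we use \eqref{eq:sampling} for complex $f$, with the same real test functions. The lower bound in \eqref{eq:overlap} becomes
\begin{equation*}
C_m\sum_{j=0}^m\int_G\big(\operatorname{Re}(\omega^jA_{\eta_n}f)\big)^2\big(\operatorname{Re}(\omega^jA_{\eta_n}h)\big)^{m-2},
\end{equation*}
which is again positive. The space $\widetilde E$ is isometric to a complex subspace of $\ell^m$. Proposition~\ref{p:chain} applies to the underlying real spaces, and a diagonal map is complex linear exactly when $S$ is.
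\end{proof}

\section{Covariant tensor-kernels on spaces of analytic functions}
\label{sec:holo}

We return to the kernels $k_x(z)=\kappa(z\overline x)$ that were extended in \cite[Section~5]{SS}. We work in one variable, write $\mathrm dA$ for the area measure, and consider two cases.
\begin{description}
\item[Case 1.] $\XC$ is the unit disk, $\Gamma$ is its M\"obius group, $\mathrm d\lambda=(1-\abs{z}^2)^{-2}\ud A$, and $\kappa(\zeta)=(1-\zeta)^{-\alpha}$ with $\alpha\geq1$. The values $\alpha=1$ and $\alpha=2$ give the Szeg\H{o} and Bergman kernels.
\item[Case 2.] $\XC=\C$, $\Gamma$ consists of the maps $z\mapsto az+b$ with $\abs{a}=1$, $\mathrm d\lambda=\mathrm dA$, and $\kappa(\zeta)=e^\zeta$.
\end{description}
For $g\in\Gamma$ there is a zero-free analytic function $\beta$, unique up to a unimodular constant, such that
\begin{equation}
\label{eq:cov2}
\kappa(z\overline x)=\beta(z)\overline{\beta(x)}\,\kappa\big(g(z)\overline{g(x)}\big).
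\end{equation}
It is $(g')^{\alpha/2}$ in Case 1 and $\exp(-a\overline bz-\abs{b}^2/2)$ in Case 2. We call a complex tensor kernel \emph{covariant} if, for every such pair $(g,\beta)$,
\begin{equation}
\label{eq:covm}
K(x';x'')=K(gx';gx'')\prod_{i=1}^q\beta(x_i')\overline{\beta(x_i'')},
\end{equation}
where $g$ acts on each entry of $x',x''\in\XC^q$.

\begin{remark}
\label{rmk:power}
The power series tensor kernel $\kappa(x_1'\cdots x_q'\overline{x_1''\cdots x_q''})$ of \cite{SS} satisfies \eqref{eq:covm} only when $g$ is a rotation about $0$, even if $\beta$ is allowed to be any zero-free function. Indeed, its dictionary consists of multiples of the monomials, so $E_K=\ell^m(\N;\C)$. The isometry $\Phi(x)\mapsto\overline{\beta(x)}\Phi(gx)$ then permutes the coordinate axes. Hence $\beta$ and $\beta g$ are multiples of monomials, which forces $g(z)=az$.
\end{remark}

For $p>1$, let $\AC^p$ be the space of analytic functions on $\XC$ with
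\begin{equation*}
\norm{f}^p_{\AC^p}=\int_\XC\abs{f(z)}^p\,\kappa(\abs{z}^2)^{-p/2}\ud\lambda(z)<+\infty.
\end{equation*}
The measure $\mathrm d\mu=\kappa(\abs{z}^2)^{-q}\ud\lambda$ is finite. The space $\AC^m\subset L^m(\mu)$ is a weighted Bergman space in Case 1 and a Fock space in Case 2, and the polynomials are dense in it \cite{Zhu1,Zhu2}. The Taylor series of $k_x$ converges in $\AC^m$, and all the coefficients of $\kappa$ are positive. Thus $x\mapsto k_x$ is antianalytic, and the functions $k_x$ span a dense subspace.

\begin{theorem}
\label{thm:holo}
In both cases the following hold.
\begin{enumerate}[$(i)$]
\item For every $\eps>0$ there is a covariant tensor kernel $K$ of order $m$, with a countable dictionary of analytic functions, such that $k_x\mapsto\Phi(x)$ extends to an isomorphism $T\colon\AC^m\to E_K$ with $\norm{T}\norm{T^{-1}}\leq1+\eps$.
\item There is no complex linear isometric embedding of $\AC^m$ in $\ell^m(\N;\C)$.
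\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$: The pairs $s=(g_s,\beta_s)$ satisfying \eqref{eq:cov2} form a Lie group $G$, an extension of $\Gamma$ by the circle, with product $st=(g_s\circ g_t,\ \beta_t\cdot(\beta_s\circ g_t))$. It acts on analytic functions by $U_s^{-1}f=\beta_s\cdot(f\circ g_s)$. The map $s\mapsto g_s(0)$ is proper and onto $\XC$, so it sends a suitably normalized left Haar measure to the invariant measure $\lambda$. Put
\begin{equation*}
Wf(s)=(U_s^{-1}f)(0)=\beta_s(0)f(g_s(0)).
\end{equation*}
By \eqref{eq:cov2}, $\abs{\beta_s(0)}^2=\kappa(\abs{g_s(0)}^2)^{-1}$. Hence $W$ embeds $\AC^m$ isometrically in $L^m(G)$, and $WU_s=L_sW$.

Let $C$ be the compact set of those $t\in G$ with $\abs{g_t(0)}\leq1/2$. By the mean value property and Cauchy's estimates, the $L^m(\mu)$ norm of an analytic function $h$ on $\{\abs{z}\leq1/2\}$ controls $h$ and $h'$ on $\{\abs{z}\leq1/4\}$. So, for $u$ near $e$,
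\begin{equation*}
\abs{Wh(u)-Wh(e)}^m\leq\delta(u)\int_C\abs{Wh(t)}^m\ud t,
\end{equation*}
where $\delta(u)$ does not depend on $h$ and tends to $0$ as $u\to e$. Taking $h=U_s^{-1}f$ and integrating over $s$, we obtain
\begin{equation*}
\norm{R_uWf-Wf}_m^m\leq\delta(u)\,\norm{Wf}_m^m\int_C\norm{R_t}^m\ud t.
\end{equation*}
Thus \eqref{eq:right} holds. Corollary~\ref{cor:renorm} gives an embedding $T\colon\AC^m\to\ell^m(\N;\C)$, of distortion at most $1+\eps$, such that $\norm{TU_sf}_m=\norm{Tf}_m$ for all $s$ and $f$.

Set $\Phi(x)=Tk_x$. The corresponding functions $\phi_k$ are analytic, and $E_K=T\AC^m$. By \eqref{eq:cov2} we have $U_sk_x=\overline{\beta_s(x)}\,k_{g_s(x)}$. Polarizing the identity $\norm{TU_sf}_m^m=\norm{Tf}_m^m$ now gives \eqref{eq:covm}.

$(ii)$: Suppose that $\norm{f}_{\AC^m}^m=\sum_k\abs{\ell_k(f)}^m$ with complex linear $\ell_k$. By polarization,
\begin{equation}
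\label{eq:moments}
\int_\XC\prod_{i=1}^qf_i\overline{h_i}\ud\mu=\sum_k\prod_{i=1}^q\ell_k(f_i)\overline{\ell_k(h_i)}.
\end{equation}
Consequently $\sum_k\abs{\prod_i\ell_k(f_i)-\prod_i\ell_k(h_i)}^2=0$ whenever $f_1\cdots f_q=h_1\cdots h_q$. Fix $k$ and put $a_n=\ell_k(z^n)$. Since $q\geq2$, we get
\begin{equation*}
a_n^q=a_{nq}a_0^{q-1}\qquad\text{and}\qquad a_{n+1}a_0^{q-1}=a_na_1a_0^{q-2}.
\end{equation*}
If $a_0=0$, all the $a_n$ vanish, and otherwise they form a geometric sequence. In both cases $\ell_k(z^n)=b_k\zeta_k^n$ for some $b_k,\zeta_k\in\C$. Then \eqref{eq:moments} gives
\begin{equation*}
(\forall\,n\geq0)\qquad\int_\XC\abs{z}^{2n}\ud\mu=\sum_k\abs{b_k}^m\abs{\zeta_k}^{2n}.
\end{equation*}
The image of $\mu$ under $z\mapsto\abs{z}^2$ is a multiple of a beta or of an exponential distribution. It is determined by its moments and has no atoms, which is a contradiction.
\end{proof}

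\begin{example}
For the kernels of Theorem~\ref{thm:holo}, the maps $f\mapsto\beta\cdot(f\circ g)$ are isometries of the hypothesis space $\bb_K$. This space consists of the functions $x\mapsto\overline{\Lambda(k_x)}$ with $\Lambda\in(\AC^m)^*$. In the two instances below, the dual of $\AC^m$ under the pairing of $\AC^2$ is $\AC^r$ \cite{Zhu1,Zhu2}. Hence $\bb_K=\AC^r$, with an equivalent norm.
\begin{enumerate}[$(i)$]
\item In Case 1 with $\alpha=2$, we obtain $\ell^r$ regularization over a countable dictionary on the Bergman space defined by $\int\abs{f}^r(1-\abs{z}^2)^{r-2}\ud A<+\infty$. The regularizer is exactly invariant under $f\mapsto g'\cdot(f\circ g)$, for every M\"obius map $g$ of the disk.
\item In Case 2, we obtain the Fock space defined by $\int\abs{f}^re^{-r\abs{z}^2/2}\ud A<+\infty$. The regularizer is exactly invariant under rotations and Weyl translations.
\end{enumerate}
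\end{example}

\section{Conclusion}
\label{sec:con}

We have determined the symmetry groups of real and complex tensor kernels of every even order $m\geq4$, and with them the isometry groups of the closed subspaces of $\ell^m$. The countability of the dictionary forces the group of each indecomposable component to be locally compact. By the sampling identity, every second countable locally compact group containing the scalars in its center does occur. In particular, the covariance of the Szeg\H{o}, Bergman and exponential kernels is compatible with $\ell^r$ regularization. Our dictionaries come from an infinite iteration, and we have no closed expression for the resulting kernels. Finding a M\"obius covariant tensor kernel with a countable dictionary and such an expression would be of computational interest.

\appendix
\section{Proofs of Section~\ref{sec:sampling}}

We first show that the error made by moving a sampling point slightly is a bounded combination of a fixed small family of $m$-th powers.

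\begin{proposition}
\label{p:local}
Let $\theta\in\DD$ and $\delta>0$. There exist a relatively compact open neighborhood $U$ of $e$, a countable family $(\psi_j)$ in $\DD$ with $\sum_j\norm{\psi_j}_\star^m\leq\delta$, and continuous functions $a_j\colon U\to[-1,1]$ such that, for every real $f\in L^m(G)$ and every $u\in U$,
\begin{equation}
\label{eq:local}
\pair{f}{\theta}^m=\pair{f}{L_u\theta}^m+\sum_ja_j(u)\pair{f}{\psi_j}^m.
\end{equation}
\end{proposition}
\begin{proof}
Let $\theta\in C_c^\infty(N\backslash G)$. For $u\in H$, the function $L_u\theta$ depends only on the class of $u$ in $H/N$. If $H/N$ is discrete, take $U=N$ and the empty family. Otherwise, let $\gamma\colon\left]-\pi,\pi\right[^d\to H/N$ be a chart sending $0$ to the identity, and let $\varphi$ be a smooth compactly supported function on the cube that equals $1$ near $0$. Then $(t,x)\mapsto\varphi(t)L_{\gamma(t)}\theta(x)$ is smooth and compactly supported on the product of a torus with $N\backslash G$. Its real Fourier expansion in $t$ gives, for $u$ in a neighborhood of $e$,
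\begin{equation*}
L_u\theta=\sum_\nu s_\nu b_\nu(u)\eta_\nu.
\end{equation*}
Here $s_\nu\geq0$ and $\sum_\nu s_\nu<+\infty$, the $b_\nu$ are continuous with $\abs{b_\nu}\leq1$, and the $\eta_\nu\in\DD$ are supported in a common compact set with $\norm{\eta_\nu}_\infty\leq1$. Therefore
\begin{equation*}
\pair{f}{\theta}^m-\pair{f}{L_u\theta}^m=\sum_{\nu_1,\dots,\nu_m}\Big(\prod_{i=1}^mb_{\nu_i}(e)-\prod_{i=1}^mb_{\nu_i}(u)\Big)\prod_{i=1}^ms_{\nu_i}\pair{f}{\eta_{\nu_i}}.
\end{equation*}
Apply \eqref{eq:polar} to each product $\prod_i\pair{f}{\eta_{\nu_i}}$. The right hand side becomes an absolutely convergent sum $\sum_jw_jc_j(u)\pair{f}{\zeta_j}^m$, in which
\begin{itemize}
\item $w_j\geq0$ and $\sum_jw_j<+\infty$;
\item $c_j$ is continuous, $\abs{c_j}\leq2$, and $c_j(e)=0$;
\item $\zeta_j\in\DD$ is a signed sum of $m$ of the $\eta_\nu$, so that $\sup_j\norm{\zeta_j}_\star<+\infty$.
\end{itemize}
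Put $d_j=\sup_U\abs{c_j}$. By dominated convergence, $\sum_jw_jd_j\norm{\zeta_j}_\star^m\leq\delta$ when $U$ is small enough. Discard the indices with $d_j=0$, and set $\psi_j=(w_jd_j)^{1/m}\zeta_j$ and $a_j=c_j/d_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
By \eqref{eq:complex}, it is enough to treat real $f$. Call \emph{weighted form} a countable sum
\begin{equation*}
W(f)=\sum_l\int_Gh_l(g)\big(A_{\vartheta_l}f(g)\big)^m\ud g,
\end{equation*}
with $\vartheta_l\in\DD$ and Borel functions $h_l\colon G\to[0,1]$, whose \emph{size} $\sum_l\norm{\vartheta_l}_\star^m$ is finite. If the size is at most $\delta$, then $0\leq W(f)\leq\delta\norm{f}_m^m$. Call the form \emph{invariant} if every $h_l$ equals $1$.

We claim that, for every weighted form $W$ and every $\delta>0$,
\begin{equation}
\label{eq:step}
W+I=D+W',
\end{equation}
where $I$ is an invariant form of size at most $\delta$, $W'$ is a weighted form of size at most $2\delta$, and $D$ is a discrete form with functionals in $C_c(G)$.

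All the terms involved are nonnegative. By splitting $\delta$ into countably many positive parts and summing, we may thus assume that $W(f)=\int h\,(A_\vartheta f)^m$. Apply Proposition~\ref{p:local} to $\vartheta$ and $\delta$. Cover $G$ by countably many sets $g_iU^{-1}$, and choose a Borel partition $(B_i)$ of $G$ with $B_i\subset g_iU^{-1}$. For $g\in B_i$ put $u(g)=g^{-1}g_i\in U$. Identity \eqref{eq:local}, applied to $L_{g^{-1}}f$ and $u(g)$, reads
\begin{equation*}
\big(A_\vartheta f(g)\big)^m=\pair{f}{L_{g_i}\vartheta}^m+\sum_ja_j(u(g))\big(A_{\psi_j}f(g)\big)^m\qquad(g\in B_i).
\end{equation*}
The series is dominated by $\sum_j(A_{\psi_j}f)^m$, which is integrable. Multiply by $h$, integrate over $G$, and add $I(f)=\sum_j\int(A_{\psi_j}f)^m$ to both sides. The result is
\begin{equation*}
W(f)+I(f)=\sum_i\Big(\int_{B_i}h\Big)\pair{f}{L_{g_i}\vartheta}^m+\sum_j\int_G\frac{1+h\cdot(a_j\circ u)}{2}\,\big(A_{2^{1/m}\psi_j}f\big)^m.
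\end{equation*}
The first sum is a discrete form. The weights in the second sum take values in $[0,1]$, so it is a weighted form of size at most $2\delta$. This proves \eqref{eq:step}.

Start from $W_0(f)=\int(A_\theta f)^m$ and apply \eqref{eq:step} repeatedly, with $\delta=2^{-n}\eps$ at step $n$. We obtain $W_{n-1}+I_n=D_n+W_n$ for $n\geq1$, and hence
\begin{equation*}
W_0+\sum_{i=1}^nI_i=\sum_{i=1}^nD_i+W_n.
\end{equation*}
Since $0\leq W_n(f)\leq2^{1-n}\eps\norm{f}_m^m$, letting $n\to\infty$ gives $W_0+\sum_iI_i=\sum_iD_i$. Here $\sum_iI_i$ is an invariant form of size at most $\eps$, and $\sum_iD_i$ is a countable sum of $m$-th powers of functionals in $C_c(G)$. This is \eqref{eq:sampling}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renorm}]
Let $\delta\in\left]0,1\right[$, and let $\theta\in\DD$ be nonnegative with integral one. Then $A_\theta f-f=\int\theta(u)(R_uf-f)\ud u$. If the support of $\theta$ is close enough to $e$, \eqref{eq:right} gives $\norm{A_\theta f-f}_m\leq\delta\norm{f}_m$ on $E$. By \eqref{eq:bounds},
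\begin{equation*}
(1-\delta)^m\norm{f}_m^m\leq D_{\theta,\delta}(f)\leq\big((1+\delta)^m+\delta\big)\norm{f}_m^m\qquad(f\in E).
\end{equation*}
Take $\delta$ small and put $Tf=(1-\delta)^{-1}(\pair{f}{\xi_k})_k$, where the $\xi_k$ are the functionals of $D_{\theta,\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Let $(\theta_n)$ be an approximate identity in $\DD$ and put
\begin{equation*}
K_n(x_1,\dots,x_m)=D_{\theta_n,1/n}[f_{x_1},\dots,f_{x_m}].
\end{equation*}
For large $n$ this is nonzero, and it is a tensor kernel with dictionary $\phi_k(x)=\pair{f_x}{\xi_k}$. It is $G$-invariant because $f_{gx}=L_gf_x$. By polarization of \eqref{eq:sampling} and H\"older's inequality,
\begin{equation*}
\abs{K_n-K_0}(x_1,\dots,x_m)\leq\prod_{i=1}^m(a_i+d_{n,i})-\prod_{i=1}^ma_i+\frac1n\prod_{i=1}^ma_i,
\end{equation*}
where $a_i=\norm{f_{x_i}}_m$ and $d_{n,i}=\norm{A_{\theta_n}f_{x_i}-f_{x_i}}_m\to0$. Both $a_i$ and $d_{n,i}$ depend only on the orbit of $x_i$, so the convergence is uniform when the action is transitive.
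\end{proof}

\end{document}
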